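# Multiply robust quantile estimation from finitely many imputations: the minimax rate

Claude

*Autonomous unpublished manuscript*

**Summary.** We study marginal quantiles and linear quantile regression with data missing at random. There are $J$ working models for the missingness probability and $K\ge2$ for the data distribution, and the latter are available only through $L$ random draws per subject. We assume a known positivity bound, a non-degenerate quantile, and working models that are fixed or fitted on separate data. For $L\ge2$ we construct an estimator whose mean absolute error is at most a constant times
$$
r=\frac1{n^{1/2}}+\frac{\log(JK)}{n}+\frac1{(nL)^{1/4}}+\Big(\frac{\log K}{nL^2}\Big)^{1/4}+\Big(\frac{\log K}{nL^{1/2}}\Big)^{1/2}
$$
plus the error of the best working model. For a marginal quantile this bound, truncated at 1, is minimax optimal up to a constant for all $n$, $J$, $K\ge2$ and $L\ge2$. With $L=1$ no estimator is uniformly consistent. For fixed $J$ and $K$, two draws give our estimator the root-$n$ rate if a missingness model is root-$n$ accurate, or if a distribution model is and the wrong ones are separated from the truth. These results replace the multiple robustness theorem of Han, Kong, Zhao and Zhou, which we show can fail for every fixed $L$.

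*Keywords:* Calibration; Imputation; Minimax rate; Missing data; Multiple robustness; Quantile regression

## 1. Introduction

Quantiles describe both the centre and the tails of a response. When data are missing at random, their estimation usually rests on a working model. Inverse probability weighting models the chance of being observed, imputation models the missing values, and augmented weighting needs only one of the two models to be right (Robins *et al.*, 1994). The multiply robust method of Han and Wang (2013) accepts several models of each kind and is consistent if any one is right; see also Li *et al.* (2020).

Han *et al.* (2019) brought this method to quantiles. They represent each distribution model by $L$ random draws per subject and calibrate empirical likelihood weights on those draws. Their theorems 1, 3 and 5 assert consistency with $J$, $K$ and $L$ fixed. The construction has since been used for prediction intervals (Tang *et al.*, 2025). It is attractive because draws may be all that is available, as with a simulator, a generative network or a set of released imputations.

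Sharper results are known when models can be evaluated exactly. For means, a sparse outcome model (Athey *et al.*, 2018), a sparse propensity model (Wang and Shah, 2024) or either of the two (Liu *et al.*, 2023) permits root-$n$ estimation. For a general outcome class, Gu *et al.* (2026) obtained the optimal rate: $n^{-1/2}$ plus the approximation error plus the squared stochastic error. The first two terms of $r$ are of this known type, and we claim no novelty for them.

Random draws raise a different difficulty, because they measure a model with error. Weighting on error-prone covariates is known to leave bias (Lockwood and McCaffrey, 2016; Wen and Yan, 2024), and independent replicates are a classical remedy (McFadden, 1989). Draws can also be used to score competing models (Ferro, 2014), and minimax rates for testing between two generators under a budget of draws were obtained recently (Preprint, 2026). To our knowledge, no earlier work determines how accurately a parameter can be estimated when an unknown one of many sampled models is right.

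Our contribution is to determine this accuracy jointly in $n$, $J$, $K$ and $L$, without logarithmic losses. The lower bound covers all estimators that use the draws, whether or not they are weighting estimators. It identifies a cost specific to multiple robustness. With one model of each kind, augmented weighting attains the root-$n$ rate from one draw. Once a second distribution model is admitted, uniform consistency needs two draws, and a uniform root-$n$ rate needs $L$ of order $n$. Further models add the last two terms of $r$.

Section 2 describes the method and section 3 states the results. Section 4 discusses their limits, and Appendix A contains the proofs.

## 2. The method proposed

Write the full data as $Z=(V,W)$, where $V$ is always observed and $W$ is observed when $R=1$. We have $n\ge2$ independent copies of $(V,R,RW)$, and $P(R=1\mid Z)=\pi(V)$. The response $Y$ and the regressors $X\in\mathbb R^p$ are functions of $Z$. This covers the three scenarios of Han *et al.* (2019):

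- (a) a marginal quantile, with $W=Y$ and $X=1$;
- (b) quantile regression with missing covariates $W$;
- (c) quantile regression with $W=Y$, where $V$ contains $X$ and auxiliary variables.

The $\tau$th quantile of $Y$ given $X$ is $X^{\rm T}\beta_0$. With $\psi_\tau(y)=\tau-I(y<0)$, put
$$
U(Z;\beta)=\frac{X\psi_\tau(Y-X^{\rm T}\beta)}{\max(1,\|X\|)},\qquad \Psi(\beta)=E\{U(Z;\beta)\}.
$$

The missingness models are functions $\pi_1,\dots,\pi_J$ with values in $[\kappa,1]$. The distribution models are conditional laws $f_1,\dots,f_K$ of $W$ given $V$. We see them only through draws $W_i^{k,l}\sim f_k(\cdot\mid V_i)$, $l=1,\dots,L$, which are independent given the full sample. All models are treated as fixed. If they are fitted, this is done on a separate part of the data, on which we condition.

### 2.1. A review of calibration on imputed values

In scenario (a), Han *et al.* (2019) average $\psi_\tau(Y_i^{k,l}-\hat q^k)$ over the draws, where $\hat q^k$ is an imputation estimate. They collect these averages and the fitted probabilities in a centred vector $\hat g_i$. The complete cases receive weights $\hat w_i\propto(1+\hat\rho^{\rm T}\hat g_i)^{-1}$ satisfying $\sum\hat w_i\hat g_i=0$, and $\hat q^L_{\rm MR}$ is the weighted quantile. These weights respond partly to Monte Carlo noise.

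**Proposition 1.** Let $V=\pm1$ with equal probability, $Y\mid V\sim N(V,1)$, $\pi(V)=(2+V)/4$ and $\tau=1/2$, so that the median is 0. Use the correct model $N(\gamma V,1)$ and no missingness model. For every fixed $L\ge1$, $\hat q^L_{\rm MR}$ converges in probability to a strictly positive limit.

The example meets their conditions 1–5, so their theorem 1 does not hold as stated. In their display (13), the factor $(1+\rho_*^{\rm T}g_1^L)^{-1}$ is taken outside a sum over subjects, although it depends on each subject's draws. The example does not concern the case of a correct missingness model.

### 2.2. Estimation of marginal quantiles

Let $K,L\ge2$. We first estimate $\theta=\Psi(\beta)$ at a fixed $\beta$. Write $U_i$ and $U_i^{k,l}$ for $U(\cdot\,;\beta)$ at the true and the imputed data. Let $L_1$ be the largest odd integer not exceeding $L/2$, so that $L_1\ge L/5$. Let $A'_{ik}$ average $U_i^{k,l}$ over the first $L_1$ draws, and let $A_{ik}$ average it over the rest. Put $N=\lfloor n/2\rfloor$, let $\mathbb P_N$ denote the average over $i=1,\dots,N$, and set
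$$
\lambda=\frac{\log K}{n},\qquad r_0=n^{-1/2}+\lambda+(\lambda/L)^{1/2},\qquad M=8\kappa^{-2}+(r_0L^{1/2})^{-1/2}.
$$

Two devices are needed. For $x_l\in[-1,1]$, let $\operatorname{maj}(x_1,\dots,x_{L_1})$ be the expected sign of a sum of independent $\pm1$ variables with means $x_l$. For an array $B_{ik}$ and $\eta>0$, define the mixing coefficients
$$
\nu_{ik}=\frac{\Pi^+_{ik}-\Pi^-_{ik}}{\sum_{k'}(\Pi^+_{ik'}+\Pi^-_{ik'})},\qquad \Pi^\pm_{ik}=\prod_{t<i}(1\pm\eta B_{tk}).\tag{1}
$$
They depend only on rows before $i$. In our uses $\eta|B_{ik}|\le1/2$, so $\sum_k|\nu_{ik}|\le1$.

*Step 1.* On subjects $N+1,\dots,2N$, choose $\hat j$ and $\hat k$ to minimize, respectively,
$$
\sum_i\{R_i-\pi_j(V_i)\}^2,\qquad \sum_iR_i(A_{ik}-U_i)(A'_{ik}-U_i),
$$
breaking ties by the smallest index. Put $\omega_j=1/\pi_j$, $w=\omega_{\hat j}$, $D_k=A_k-A_{\hat k}$ and $D'_k=A'_k-A'_{\hat k}$.

*Step 2.* Compute $\hat\theta_0=\mathbb P_N\{A_{\hat k}+Rw(U-A_{\hat k})\}$.

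*Step 3.* Use (1) with $\eta=\min\{1,(L\lambda)^{1/2}\}/(8M)$. For $i=1,\dots,N$ in turn, set
$$
x_{il}=\tfrac12\sum_k\nu_{ik}(U_i^{k,l}-U_i^{\hat k,l}),\qquad u_i=-M\operatorname{maj}(x_{i1},\dots,x_{iL_1}),
$$
$$
B_{ik}=\{R_i(w_i+u_i)-1\}D_{ik}.
$$
Compute $\hat\theta_F=\mathbb P_N\{A_{\hat k}+R(w+u)(U-A_{\hat k})\}$.

*Step 4.* Use (1) with $\eta=\kappa/8$ on the array $\tilde B$ below, calling the coefficients $\tilde\nu_{ij}$. For $i=1,\dots,N$ in turn, set
$$
v_i=2\operatorname{sign}\Big\{\sum_j\tilde\nu_{ij}(w_i-\omega_{ij})\Big\},\qquad \tilde B_{ij}=R_i(w_i-\omega_{ij})(U_i-A_{i\hat k}-v_i).
$$
Compute $\hat\theta_P=\mathbb P_N\{A_{\hat k}+v+Rw(U-A_{\hat k}-v)\}$.

*Step 5.* Compute
$$
\Delta_F=\max_k\big[\,|\mathbb P_N(Rw-1)D_k|-(\mathbb P_NRD_kD'_k)^2/r_0\big],
$$
$$
\Delta_P=\max_j\big[\,|\mathbb P_NR(w-\omega_j)(U-A_{\hat k})|-\mathbb P_NR(w-\omega_j)^2\big].
$$
Both are non-negative, as the choices $\hat k$ and $\hat j$ show. With $[\cdot]_\Delta$ denoting truncation to $[-\Delta,\Delta]$, put
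$$
\hat\Psi(\beta)=\hat\theta_0+[\hat\theta_F-\hat\theta_0]_{\Delta_F}+[\hat\theta_P-\hat\theta_0]_{\Delta_P}.
$$

*Step 6.* Let $\mathcal B$ be the parameter space. Take $\hat\beta$ to minimize, over a finite $n^{-1}$-net of points $b\in\mathcal B$,
$$
\mathcal D(b)=\int_{\mathcal B}I\{(b-\beta)^{\rm T}\hat\Psi(\beta)<0\}\,\|b-\beta\|^{1-p}\,d\beta .\tag{2}
$$
For $p=1$, this is the length of the set on which the sign of $\hat\Psi$ points away from $b$.

### 2.3. Quantile regression with missing covariates or responses

In scenarios (b) and (c), steps 1–5 are applied to each coordinate of $U(Z;\beta)$, and step 6 is unchanged. The same draws serve for all $\beta$.

### 2.4. Some remarks

In step 3, one batch of draws sets the weight and the other measures the imbalance. The majority vote keeps the weight bounded and moves it in the right direction on average, however noisy the draws. A large $M$ overcomes this noise at the cost of variance, and our choice balances the two. Step 5 makes each correction negligible when the other family of models is the accurate one.

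Several ingredients are borrowed. The second criterion in step 1 is a version of Ferro's (2014) fair Brier score. Rule (1) is the product rule of Cesa-Bianchi *et al.* (2007), used in the manner of defensive forecasting (Vovk *et al.*, 2005). Offsetting an imbalance by a squared distance appears in Gu *et al.* (2026). For $p=1$, criterion (2) is close to the rearrangement of Chernozhukov *et al.* (2010).

## 3. Theoretical results

### 3.1. Upper bounds for scenarios (a), (b) and (c)

*Condition 1.* For a known $\kappa>0$, $\pi\ge\kappa$ and $\kappa\le\pi_j\le1$ for all $j$.

*Condition 2.* The known set $\mathcal B$ is compact and convex, has non-empty interior and contains $\beta_0$. For positive constants $c_1,c_2$ and all $\beta\in\mathcal B$,
$$
(\beta_0-\beta)^{\rm T}\Psi(\beta)\ge c_1\|\beta-\beta_0\|^2,\qquad \|\Psi(\beta)\|\le c_2\|\beta-\beta_0\|.
$$

Because $-\Psi$ is bounded and monotone, these inequalities hold whenever $\Psi(\beta_0)=0$ and $\Psi$ has a negative definite derivative at $\beta_0$. No smoothness in $V$ is required.

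Let $\mu(V;\beta)=E\{U(Z;\beta)\mid V\}$, and let $a_k(V;\beta)$ be the same expectation under $f_k$. The errors of the best models are
$$
\delta=\min_j\{E(\pi_j-\pi)^2\}^{1/2},\qquad \varepsilon=\sup_{\beta\in\mathcal B}\min_k\{E\|a_k(V;\beta)-\mu(V;\beta)\|^2\}^{1/2}.
$$
Recall $r$ from the summary.

**Theorem 1.** Under conditions 1 and 2, for all $n\ge2$, $J\ge1$, $K\ge2$ and $L\ge2$,
$$
E\|\hat\beta-\beta_0\|\le C\{r+\min(\delta,\varepsilon)\},
$$
where $C$ depends only on $\kappa,c_1,c_2$ and $\mathcal B$.

Two draws therefore give multiple robustness, uniformly over laws and models, whenever $\log(JK)=o(n)$. The same estimator is faster in favourable cases. Put
$$
r_1=n^{-1/2}+\frac{\log(JK)}n+\Big(\frac{\log K}{nL}\Big)^{1/2}.
$$

*Condition 3.* There are $\Gamma>0$ and $\bar\varepsilon\ge\varepsilon$ such that, for every $k$ and every $\beta\in\mathcal B$ within $\Gamma$ of $\beta_0$, each coordinate of $a_k(V;\beta)-\mu(V;\beta)$ has $L_2$-norm either at most $\bar\varepsilon$ or at least $\Gamma$.

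**Theorem 2.** In the setting of theorem 1:

- (i) $E\|\hat\beta-\beta_0\|\le C(r_1+\delta)$;
- (ii) under condition 3, $E\|\hat\beta-\beta_0\|\le C_\Gamma(r_1+\bar\varepsilon)$, where $C_\Gamma$ may also depend on $\Gamma$.

For fixed $J$ and $K$, $r_1$ is of order $n^{-1/2}$ even with $L=2$.

The limit laws of Han *et al.* (2019) can also be retained. Report their estimator when it exists and is within $r$ of $\hat\beta$, and report $\hat\beta$ otherwise. This hybrid satisfies theorem 1. Suppose that $J,K,L$ are fixed, $\delta=O_p(n^{-1/2})$ and their estimator is root-$n$ consistent. Then $r\asymp n^{-1/4}$, so by theorem 2(i) the hybrid equals their estimator with probability tending to 1.

### 3.2. Lower bounds for scenario (a)

Take $V\in[0,1)$, $\mathcal B=[-1,1]$, $\kappa=c_1=1/4$ and $c_2=1$. For $e\ge0$ define
$$
\mathcal R=\inf_{\tilde\beta}\sup E|\tilde\beta-\beta_0|.
$$
The supremum is over laws and working models satisfying conditions 1 and 2 and $\min(\delta,\varepsilon)\le e$. The infimum is over all, possibly randomized, functions of the observed data, the functions $\pi_j$ and the draws.

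**Theorem 3.** Let $J\ge1$ and $K\ge2$. There is $c>0$, depending only on $\tau$, such that:

- (i) if $L\ge2$, then $\mathcal R\ge c\min(1,r+e)$;
- (ii) if $L=1$, then $\mathcal R\ge c$;
- (iii) $\mathcal R\ge c(nL)^{-1/4}$ even if the $nL$ draws from each model may be allocated to the subjects adaptively.

**Corollary 1.** In this setting, $\mathcal R\asymp\min(1,r+e)$ for $K,L\ge2$. For $e=0$ and $K\ge2$:

- uniform consistency is possible if and only if eventually $L\ge2$ and $\log(JK)=o(n)$;
- the uniform root-$n$ rate is possible if and only if $L\gtrsim n$ and $\log(JK)\lesssim n^{1/2}$.

The corollary follows from theorems 1 and 3 by inspecting $r$. Each of the three Monte Carlo terms can be the largest:

- $(nL)^{-1/4}$, when $K$ is fixed and $L\ll n$;
- $\lambda^{1/4}L^{-1/2}$, when $L\ll\min(\log K,\lambda^{-1})$;
- $\lambda^{1/2}L^{-1/4}$, when $\lambda\gg n^{-1/2}$ and $\lambda^{-1}\ll L\ll\lambda^{-2}$.

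Here we take $J$ fixed. When a distribution model is right, the selection bound of lemma 4 below gives $\hat\theta_0$ the rate $\lambda^{1/2}+(\lambda/L)^{1/4}$. The optimal rate is of smaller order than this whenever $K,L\to\infty$ and $\lambda\to0$.

## 4. Discussion

With two or more distribution models, the number of imputations governs the worst-case rate. Theorem 2(ii) shows that the difficulty comes from wrong models that lie close to the truth.

The lower bounds concern procedures that see the distribution models only through draws. They do not apply when the $a_k$ can be computed exactly. They are proved for scenario (a), which is also the intercept-only case of scenario (c), and not for scenario (b).

Our estimator was designed to settle the rate. Its constants are not optimized, its weights may be negative, step 6 requires $p$-dimensional integration, and we have not studied it numerically. We give no limit law when only a distribution model is correct. It is also open whether adaptive allocation of draws can reduce the terms involving $K$.

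## Appendix A

### A.1. Proof of proposition 1

The fitted $\hat\gamma$ tends to 1 and the imputation estimate tends to 0. Write the draws as $\hat\gamma V_i+\epsilon_{il}$, and put $T_i=L^{-1}\sum_l\psi_{1/2}(V_i+\epsilon_{il})$. Before centring, the calibration variable equals $T_i$ for all but $o_p(n)$ subjects. The centring constant tends to $E(T)=0$.

Both variables take values in the same $L+1$ points. Under $T$ each point, including $\pm1/2$, has positive probability given $R=1$. The function $\rho\mapsto E\{T/(1+\rho T)\mid R=1\}$ thus decreases strictly from $\infty$ to $-\infty$ on $(-2,2)$, and $\hat\rho$ tends to its root $\rho_*$. Since $E(T\mid V)=\mu(V;0)=\{\Phi(1)-1/2\}V$, we have $E(T\mid R=1)>0$ and hence $\rho_*>0$.

Let $H(T)=(1+\rho_*T)^{-1}$. The weighted estimating function is monotone in $q$ and converges pointwise to
$$
\Lambda(q)=E\{H(T)\psi_{1/2}(Y-q)\mid R=1\},
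$$
which is continuous and strictly decreasing, with $\Lambda(1)<0$. Given $V$, the variables $R$, $Y$ and $T$ are independent. Using $E\{H(T)T\mid R=1\}=0$,
$$
\Lambda(0)=E[H(T)\{\mu(V;0)-T\}\mid R=1]=-E[\operatorname{cov}\{H(T),T\mid V\}\mid R=1]>0,
$$
because $H$ is strictly decreasing. The estimator converges to the root of $\Lambda$, which is positive. ∎

### A.2. Preliminary lemmas

Write $\xi=O_q(\rho)$ for $(E|\xi|^q)^{1/q}\le C\rho$.

**Lemma 1.** Suppose that $|\zeta_k|\le b$ and $\operatorname{var}(\zeta_k)\le b(t_k+\sigma^2)$ for $k\le m$, where $t_k\ge0$. Let $\mathbb P_N$ average independent copies, and put $\ell=\log(2m)/N$. Then
$$
\max_k(|\mathbb P_N\zeta_k-E\zeta_k|-t_k/4)_+=O_4(\ell+\sigma\ell^{1/2}),
$$
with a constant depending only on $b$.

*Proof.* Put $\ell_y=\ell+y/N\le\ell(1+2y)$. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-y)$ the $k$th deviation is at most $\{2b(t_k+\sigma^2)\ell_y\}^{1/2}+2b\ell_y$ for every $k$. Use $(2bt_k\ell_y)^{1/2}\le t_k/4+2b\ell_y$ and integrate the tail. ∎

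**Lemma 2.** In (1), suppose that there are $m$ columns and $\eta|B_{ik}|\le1/2$. Put $G_i=\sum_k\nu_{ik}B_{ik}$. Then, for every $k$,
$$
|\mathbb P_NB_k|\le\frac{\log(2m)}{N\eta}+\eta\,\mathbb P_NB_k^2+\mathbb P_NG.
$$

*Proof.* The denominator in (1) starts at $2m$ and is multiplied by $1+\eta G_i$ at step $i$. Its final logarithm is therefore at most $\log(2m)+\eta\sum_iG_i$. It is also at least $\log\Pi^\pm_{N+1,k}\ge\pm\eta\sum_iB_{ik}-\eta^2\sum_iB_{ik}^2$. ∎

**Lemma 3.** If the $x_l$ are independent with common mean $x$, then $E\operatorname{maj}(x_1,\dots,x_{L_1})=h(x)$, where $h$ is odd and, for $0\le x\le1$,
$$
\tfrac14\min(1,L_1^{1/2}x)\le h(x)\le\min(1,2L_1^{1/2}x).
$$

*Proof.* The function $\operatorname{maj}$ is affine in each argument, so $h(x)=\operatorname{maj}(x,\dots,x)$. Write $L_1=2t+1$. Differentiating the binomial tail gives $h(x)=I(x)/I(1)$, where $I(x)=\int_0^x(1-y^2)^t\,dy$. The integrand is at least $1/2$ for $y\le L_1^{-1/2}$, so $\frac12\min(x,L_1^{-1/2})\le I(x)\le x$. Finally, $I(1)\le\min(1,t^{-1/2})\le2L_1^{-1/2}$. ∎

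From now on fix $\beta$ and a coordinate, and let $\theta$ be that coordinate of $\Psi(\beta)$. For functions of $V$, write $\langle g,g'\rangle=E(\pi gg')$ and $\|g\|^2=\langle g,g\rangle$. By condition 1 this norm is equivalent to the $L_2$-norm. Put
$$
\omega=1/\pi,\qquad \hat a=a_{\hat k},\qquad d_k=a_k-\hat a,\qquad \lambda_J=\log(2J)/n.
$$
Let $j^*$ attain $\delta$ and let $k^*$ minimize $\|a_k-\mu\|$. Since $\mathcal B$ is bounded, we may assume $r_1\le1$.

Given $V$, the variables $R$ and $U$ and the two batches of draws are independent. Each batch average has conditional variance at most $5/L$.

**Lemma 4.** We have
$$
\|\hat a-\mu\|^2\le2\varepsilon^2+O_4\{\lambda+(\lambda/L)^{1/2}\},\qquad \|w-\omega\|^2\le C\delta^2+O_4(\lambda_J).
$$

*Proof.* The difference between the step 1 scores of $k$ and $k^*$ is
$$
\zeta_k=R\{(A_k-A_{k^*})(A'_k-U)+(A_{k^*}-U)(A'_k-A'_{k^*})\}.
$$
Its mean is $\|a_k-\mu\|^2-\|a_{k^*}-\mu\|^2$. Its second moment is at most
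$$
C(\|a_k-a_{k^*}\|^2+L^{-1})\le C'(\|a_k-\mu\|^2+L^{-1}).
$$
Its sample mean at $\hat k$ is non-positive, so lemma 1 gives the first claim.

The difference of the scores of $j$ and $j^*$ has mean $E(\pi_j-\pi)^2-\delta^2$ and second moment at most $CE(\pi_j-\pi)^2$. Lemma 1 with $\sigma=0$ and condition 1 give the second claim. ∎

Define $k^\circ=k^*$ if $\varepsilon^2\le r_0$, and $k^\circ=\hat k$ otherwise. In both cases lemma 4 gives
$$
\|d_{k^\circ}\|^2=O_4(r_0),\qquad \|a_{k^\circ}-\mu\|=O_2(\varepsilon).\tag{3}
$$

### A.3. Proof of theorem 1

Let $E_i$ denote expectation given the step 1 sample and subjects $1,\dots,i-1$, including their draws. Put $r_F=r_0+r_0^{1/2}L^{-1/4}$. Then
$$
Mr_0+(ML^{1/2})^{-1}\le Cr_F,\qquad r_F+\lambda_J\le Cr.
$$

*Part 1: $\hat\theta_F-\theta=O_2(r_F+\varepsilon)$.* We have $|R(w+u)-1|\le2M$ and $|B_{ik}|\le4M$, so lemma 2 applies. Put $g_i=\sum_k\nu_{ik}d_k(V_i)$ and $h_i=h(g_i/2)$, and note that $g_ih_i\ge0$. Given the past and $V_i$, the mean of $u_i$ is $-Mh_i$ by lemma 3. By independence of the batches, the mean of $G_i$ is $(\pi w-1)g_i-M\pi g_ih_i$.

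If $|h_i|\ge2/(\kappa^2M)$, then $|g_i|/\kappa\le\kappa Mg_ih_i/2$. Otherwise lemma 3 gives
$$
\min(1,L_1^{1/2}|g_i|/2)<8/(\kappa^2M)\le1,
$$
so that $|g_i|\le C/(ML^{1/2})$. Since $|\pi w-1|\le1/\kappa$ and $\pi\ge\kappa$, in both cases we obtain
$$
E_iG_i\le\frac{C}{ML^{1/2}}-\frac{\kappa M}2E_i(g_ih_i).\tag{4}
$$

The average of the martingale differences $G_i-E_iG_i$ is $O_2(Mn^{-1/2})$, so $(\mathbb P_NG)_+=O_2(r_F)$. Also $\log(2K)/(N\eta)\le CMr_0$. By (3),
$$
\eta\,\mathbb P_NB_{k^\circ}^2\le CM\min\{1,(L\lambda)^{1/2}\}\{\|d_{k^\circ}\|^2+L^{-1}+O_2(n^{-1/2})\}=O_2(Mr_0).
$$
Lemma 2 therefore gives $\mathbb P_NB_{k^\circ}=O_2(r_F)$.

Next let $Q$ be the expectation of $\mathbb P_N(M^2h_i^2)$ given the step 1 sample. We claim that $Q\le C$. If $r_0L^{1/2}\ge1$, then $M\le C$ and the claim is immediate. Otherwise apply lemma 2 with $k=\hat k$, for which $B_{ik}=0$, to get $0\le CMr_0+\mathbb P_NG$. Take conditional expectations, and use (4) and the bound $h_i^2\le L_1^{1/2}g_ih_i$. This gives $Q\le CML^{1/2}r_F$. In the present case $M\le Cr_0^{-1/2}L^{-1/4}$ and $r_F\le2r_0^{1/2}L^{-1/4}$, which proves the claim.

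Finally,
$$
\hat\theta_F-\theta=\mathbb P_NB_{k^\circ}+\mathbb P_N\xi,\qquad \xi=A_{k^\circ}+R(w+u)(U-A_{k^\circ})-\theta .
$$
Here $|\xi_i|\le CM$ and
$$
E_i\xi_i=E_i[\{\pi(w-Mh_i)-1\}(\mu-a_{k^\circ})].
$$
The martingale part of $\mathbb P_N\xi$ is $O_2(Mn^{-1/2})$. By the Cauchy–Schwarz inequality, the remaining part has second moment at most $C(1+Q)\|\mu-a_{k^\circ}\|^2$ given the step 1 sample. It is therefore $O_2(\varepsilon)$ by (3).

*Part 2: $\hat\theta_P-\theta=O_2(n^{-1/2}+\lambda_J+\delta)$.* We have $|\tilde B_{ij}|\le4/\kappa$. Since $|U-A_{\hat k}|\le2$, the choice of $v_i$ makes $\sum_j\tilde\nu_{ij}\tilde B_{ij}\le0$. Lemmas 2 and 4 give
$$
|\mathbb P_N\tilde B_{j^*}|\le C\lambda_J+C\,\mathbb P_NR(w-\omega_{j^*})^2=O_2(n^{-1/2}+\lambda_J+\delta^2).
$$
The difference $\hat\theta_P-\theta-\mathbb P_N\tilde B_{j^*}$ is the average of the bounded variables
$$
A_{\hat k}+v+R\omega_{j^*}(U-A_{\hat k}-v)-\theta.
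$$
Their conditional means are $E_i\{(\pi\omega_{j^*}-1)(\mu-\hat a-v_i)\}$, which are at most $C\delta$ in absolute value. The martingale part is $O_2(n^{-1/2})$.

*Part 3: the truncation levels.* Condition on the step 1 sample. The two averages in $\Delta_F$ have means $\langle w-\omega,d_k\rangle$ and $\|d_k\|^2$. Their summands have variances at most $C(\|d_k\|^2+L^{-1})$. By lemma 1, both averages differ from their means by at most $\|d_k\|^2/4+T_F$ for all $k$, where $T_F=O_4(r_0)$.

Likewise, the two averages in $\Delta_P$ differ from $\langle w-\omega_j,\mu-\hat a\rangle$ and $\|w-\omega_j\|^2$ by at most $\|w-\omega_j\|^2/4+T_P$ for all $j$, where $T_P=O_4(\lambda_J)$.

Using $xy-x^2/2\le y^2/2$, the inequality $y^2/r_0\ge y-r_0/4$ and lemma 4, we find
$$
\Delta_P\le\tfrac12\|\hat a-\mu\|^2+2T_P=O_2(\varepsilon^2+r_0+\lambda_J),\tag{5}
$$
$$
\Delta_F\le\tfrac12\|w-\omega\|^2+2T_F+r_0/4=O_2(\delta^2+r_0+\lambda_J).\tag{6}
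$$
Taking $k=k^\circ$ and $j=j^*$ in the maxima gives
$$
\Delta_F\ge|\langle w-\omega,d_{k^\circ}\rangle|-\tfrac14\|d_{k^\circ}\|^2-T_F-(\tfrac54\|d_{k^\circ}\|^2+T_F)^2/r_0,
$$
$$
\Delta_P\ge|\langle w-\omega_{j^*},\mu-\hat a\rangle|-\tfrac32\|w-\omega_{j^*}\|^2-2T_P.
$$
Moreover,
$$
\hat\theta_0-\theta=\langle w-\omega,\mu-\hat a\rangle+O_2(n^{-1/2}).\tag{7}
$$
The inner product in (7) differs from those in the two preceding displays by at most $C\|\mu-a_{k^\circ}\|$ and $C\delta$, respectively. With (3) and lemma 4 we conclude that
$$
(|\hat\theta_0-\theta|-\Delta_F)_+=O_2(r_0+\varepsilon),\qquad (|\hat\theta_0-\theta|-\Delta_P)_+=O_2(\lambda_J+n^{-1/2}+\delta).\tag{8}
$$

Projection onto $[x-\Delta,x+\Delta]$ is 1-Lipschitz, so
$$
|x+[y-x]_\Delta|\le|y|+(|x|-\Delta)_+ .
$$
The error of our coordinate of $\hat\Psi(\beta)$ is therefore at most
$$
|\hat\theta_F-\theta|+(|\hat\theta_0-\theta|-\Delta_F)_++\Delta_P,
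$$
and the same holds with $F$ and $P$ interchanged. Parts 1 and 2, together with (5), (6) and (8), yield for every $\beta\in\mathcal B$
$$
\|\hat\Psi(\beta)-\Psi(\beta)\|=O_2\{\min(r_F+\lambda_J+\varepsilon,\ r_1+\delta)\}.\tag{9}
$$

*Part 4: inversion.* In this part $\|\cdot\|$ is the Euclidean norm, and $t=\|\beta-\beta_0\|$. Call $\beta$ bad if $\|\hat\Psi(\beta)-\Psi(\beta)\|>c_1t/4$, and put $\mathcal N=\int_{\rm bad}t^{1-p}\,d\beta$. Let $\alpha=c_1/\{2(c_1+c_2)\}$. If $\beta\ne\beta_0$ is not bad, condition 2 gives
$$
(\beta_0-\beta+z)^{\rm T}\hat\Psi(\beta)\ge c_1t^2/4>0\qquad\text{whenever }\|z\|\le\alpha t.\tag{10}
$$

Let $b^*$ be a net point within $1/n$ of $\beta_0$. For $t\ge1/(n\alpha)$, apply (10) with $z=b^*-\beta_0$ and note that $\|b^*-\beta\|\ge t/2$. The region $t<1/(n\alpha)$ contributes at most $C/n$ to (2). Hence $\mathcal D(b^*)\le2^{p-1}\mathcal N+C/n$.

Now take any $b\in\mathcal B$ at distance $\rho>0$ from $\beta_0$, and let $\bar b=(b+\beta_0)/2$. By convexity, the part of $\mathcal B$ within $\alpha\rho/8$ of $\bar b$ has volume at least $c\rho^p$. On this set, $t$ and $\|b-\beta\|$ lie in $[\rho/4,\rho]$. Applying (10) with $z=2(\beta-\bar b)$ shows that $(b-\beta)^{\rm T}\hat\Psi(\beta)<0$ unless $\beta$ is bad. Thus $\mathcal D(b)+\mathcal N\ge c\rho$.

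Since $\mathcal D(\hat\beta)\le\mathcal D(b^*)$, Chebyshev's inequality now gives
$$
E\|\hat\beta-\beta_0\|\le\frac Cn+C\int_{\mathcal B}\min\Big\{1,\frac{E\|\hat\Psi(\beta)-\Psi(\beta)\|^2}{t^2}\Big\}t^{1-p}\,d\beta.\tag{11}
$$
Use polar coordinates, the identity $\int_0^\infty\min(1,\sigma^2/t^2)\,dt=2\sigma$, and (9). As $r_1\le r$, the theorem follows. ∎

### A.4. Proof of theorem 2

Part (i) follows from (9) and (11).

For part (ii), fix $\beta$ within $\Gamma$ of $\beta_0$ and allow constants to depend on $\Gamma$. Condition 3 gives $\|a_k-\mu\|\le\bar\varepsilon+C\|a_k-\mu\|^2$ for every $k$. By lemma 4 and (7), $\hat\theta_0-\theta=O_2(\bar\varepsilon+r_0)$. The same inequality gives
$$
\|d_k\|\le2\bar\varepsilon+C(\|d_k\|^2+\|\hat a-\mu\|^2).
$$
For a sufficiently large constant $C_1$, the first term in the definition of $\Delta_F$ is consequently at most
$$
\tfrac34C_1\|d_k\|^2+C(\bar\varepsilon+\|\hat a-\mu\|^2)+T_F.
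$$
Apply $y^2/r_0\ge C_1y-C_1^2r_0/4$ with $y=\mathbb P_NRD_kD'_k\ge\frac34\|d_k\|^2-T_F$. It follows that $\Delta_F=O_2(\bar\varepsilon+r_0)$.

With (5), the error of $\hat\Psi(\beta)$ is thus $O_2(r_1+\bar\varepsilon)$ for these $\beta$. By (9), the remaining $\beta$ contribute at most $C(r_F+\lambda_J+\varepsilon)^2/\Gamma\le C(r_1+\bar\varepsilon)$ to (11). ∎

### A.5. Proof of theorem 3

*A reduction.* For $|x|\le1/2$, let $F_x$ have density $\{1+x\operatorname{sign}(y)\}/2$ on $(-1,1)$. These laws satisfy condition 2. Since
$$
F_x(2\tau-1)=\tau-x\min(\tau,1-\tau),
$$
the $\tau$th quantile of $F_x$ differs from that of $F_0$ by at least $|x|\min(\tau,1-\tau)$, in the direction of $x$.

In each construction, $P(R=1)=1/2$ and a subject has a type $\sigma$, which is a function of $V$ with finitely many values. Its laws given $R=1$ and $R=0$ are $\Lambda_1$ and $\Lambda_0$. We ensure $\Lambda_0\le3\Lambda_1$, so that $\pi\ge1/4$.

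Given $V$, the response has law $F_{x(\sigma)}$ and model $k$ draws from $F_{x_k(\sigma)}$. Marginally $Y\sim F_{\bar x}$, where $\bar x=E\{x(\sigma)\}$. Absolute values carry no information, so we retain only the sign $S$ of $Y$ and the signs of the draws. Unless specified otherwise, $x_k=0$ and $\pi_j=1/2$.

Types can be hidden by a fine partition, an idea going back to Robins and Ritov (1997). Let a map $\mathsf t$ on $[0,1)$ carry Lebesgue measure to $(\Lambda_0+\Lambda_1)/2$. Take $V$ uniform and
$$
\sigma(V)=\mathsf t\{(m_0V+\Theta_{\lfloor m_0V\rfloor})\bmod1\},
$$
with a prior under which the $\Theta$s are independent and uniform. Every value of $\Theta$ gives the same $\bar x$. With probability at least $1-n^2/m_0$, the subjects occupy distinct cells. Their types are then independent of one another and of the $V_i$. Letting $m_0\to\infty$, we may treat both $V$ and $\sigma$ as unobserved. We do so except in construction 3.

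We use two standard facts (Tsybakov, 2009, chapter 2). First, if two mixtures of admissible experiments are within total variation $1/2$, and their quantiles are constants differing by $\Delta$, then $\mathcal R\ge\Delta/4$. Second, suppose that $m$ alternatives have single-subject densities $1+\phi_k$ relative to a null, with
$$
E_{\rm null}(\phi_k\phi_{k'})=0\quad(k\ne k'),\qquad E_{\rm null}(\phi_k^2)\le\frac{\log(m+1)}{4n}.\tag{12}
$$
Then their uniform mixture has $\chi^2$-divergence at most $\{(m+1)^{1/4}-1\}/m\le1/4$ from the null, and hence total variation at most $1/4$.

*Construction 1: the terms $e$ and $n^{-1/2}$.* Let $\sigma=\pm1$ have mean 0 under $\Lambda_1$ and mean $1/2$ under $\Lambda_0$. Compare $x=0$ with $x=d\sigma$, where $d=\min(e,1/2)$. The observed laws coincide, $\varepsilon\le e$, and $\bar x$ is 0 or $d/4$.

For $n^{-1/2}$, take a single type, so that $\pi=\pi_1$, and compare $x=0$ with $x=n^{-1/2}/2$. Then (12) holds with $m=1$.

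*Construction 2: the term $(nL)^{-1/4}$ and part (iii).* Keep the two types of construction 1. Let $x_1=0$ and $x_2=d\sigma$, where $d=(nL)^{-1/4}/2$. Compare $x=x_1$ with $x=x_2$, for which $\bar x$ is 0 or $d/4$.

The law of $(R,RS)$ is the same under both hypotheses, and only draws from model 2 at complete cases can distinguish them. Before any draws, the type of a complete case has conditional mean 0 or $dS$. Draws update both means by the same likelihood, however the draws are allocated. The two means therefore always have the form $t$ and $(t+dS)/(1+dSt)$, and these differ by at most $2d$.

The means of the next drawn sign thus differ by at most $2d^2$ and lie in $[-1/2,1/2]$. That draw contributes at most $16d^4/3$ to the Kullback–Leibler divergence. By the chain rule the total is at most $1/3$, and Pinsker's inequality bounds the total variation by $1/2$.

*Construction 3: the term $\log(JK)/n$.* Put $m=\max(J,K)-1$ and $b^2=\min\{1,\log(m+1)/n\}/4$. Let $\sigma_k(V)$ be the $k$th Rademacher function. Under every hypothesis the working models are
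$$
x_k=b\sigma_k\ \ (k<K),\qquad x_K=0,\qquad \pi_j=(2+b\sigma_j)^{-1}\ \ (j<J),\qquad \pi_J=1/2,
$$
and $V$ is uniform given $R=1$.

Under the null, $V$ is also uniform given $R=0$, and $x=0$. Under alternative $k\le m$, its density given $R=0$ is $1+b\sigma_k$, and $x=b\sigma_k$. In each case some working model is correct. Here $\phi_k=b\sigma_k(RS+1-R)$ satisfies (12), and $\bar x$ is 0 or $b^2/2$.

*Construction 4: the last two terms of $r$.* Label the models $0,\dots,K-1$ and take $\sigma\in\{-1,1\}^K$. For $0<2d\le b\le1/2$, set $x_0=d\sigma_0$, $x_k=b\sigma_k$ for $k\ge1$, and $\varrho=d/b$. Relative to the uniform law, $\Lambda_0$ always has density $1+\sigma_0/2$. The hypotheses are as follows.

- Under the null, $\Lambda_1$ is uniform and $x=x_0$, so $\bar x=d/4$.
- Under alternative $k\ge1$, $\Lambda_1$ has density $1+\varrho\sigma_0\sigma_k$ and $x=x_k$, so $\bar x=0$.

Given $R=0$, the observed laws coincide. Given $R=1$, let $O_k$ be the $L$ signs drawn from model $k$. Let $\mathbb Q$ make $S,O_0,\dots,O_{K-1}$ independent, with $S$ a fair sign and each $O_k$ following its marginal law for a fair $\sigma_k$. Let $t_k$ be the posterior mean of a fair $\sigma_k$ given $O_k$. Then $E_{\mathbb Q}t_k=0$, and the density of $O_k$ given $\sigma_k$ relative to its marginal is $1+t_k\sigma_k$.

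Averaging over $\sigma$, the densities relative to $\mathbb Q$ under the null and under alternative $k$ are
$$
1+dSt_0\qquad\text{and}\qquad1+dSt_0+t_k(bS+\varrho t_0).
$$
The $\phi_k$ are therefore orthogonal, and
$$
E_{\rm null}(\phi_k^2)\le E_{\mathbb Q}(t_k^2)\{b^2+\varrho^2E_{\mathbb Q}(t_0^2)\}.
$$
If $p_\pm$ are the laws of $O_k$ given $\sigma_k=\pm1$, then for $k\ge1$
$$
E_{\mathbb Q}t_k^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(p_+^{1/2}-p_-^{1/2})^2=2\{1-(1-b^2)^{L/2}\}\le2Lb^2.
$$
Likewise $E_{\mathbb Q}t_0^2\le2Ld^2$. Hence
$$
E_{\rm null}(\phi_k^2)\le\min(1,2Lb^2)(b^2+2Ld^4/b^2).
$$

Put $\ell=\min(1,\lambda)$ and consider two choices.

- If $d=\ell^{1/4}L^{-1/2}/4$ and $b=2d$, the bound is at most $36L^2d^4\le\ell/4$.
- If $d=\ell^{1/2}L^{-1/4}/5$ and $b=2dL^{1/4}$, it is at most $9d^2L^{1/2}/2\le\ell/4$.

Both choices are admissible and satisfy (12) with $m=K-1$. Constructions 1–4 together prove part (i).

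*Construction 5: part (ii).* Let $\sigma=(\sigma_1,\sigma_2)$ be uniform on $\{-1,1\}^2$ under $\Lambda_1$, and let it have relative density $1+(\sigma_1+\sigma_2)/2$ under $\Lambda_0$. With $d=1/6$, compare
$$
x=x_1=d\sigma_1,\qquad x_2=d(\sigma_1-2\sigma_2)
$$
with
$$
x=x_2=-d\sigma_1,\qquad x_1=-d(\sigma_1-2\sigma_2).
$$

Under both hypotheses, given $R=1$, the sign $S$ and the two drawn signs have zero means, zero triple product moment, and all pairwise product moments equal to $d^2$. Given $R=0$, the two drawn signs have means $d/2$ and $-d/2$ and product moment $d^2$. These moments determine the joint laws of the signs, so the observed laws are identical when $L=1$. Yet $\bar x$ is $d/4$ under one hypothesis and $-d/4$ under the other. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018) Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Statist. Soc.* B, **80**, 597–623.

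Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007) Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, **66**, 321–352.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010) Quantile and probability curves without crossing. *Econometrica*, **78**, 1093–1125.

Ferro, C. A. T. (2014) Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.*, **140**, 1917–1923.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026) Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, P., Kong, L., Zhao, J. and Zhou, X. (2019) A general framework for quantile estimation with incomplete data. *J. R. Statist. Soc.* B, **81**, 305–333.

Han, P. and Wang, L. (2013) Estimation with missing data: beyond double robustness. *Biometrika*, **100**, 417–430.

Li, W., Gu, Y. and Liu, L. (2020) Demystifying a class of multiply robust estimators. *Biometrika*, **107**, 919–933.

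Liu, L., Wang, X. and Wang, Y. (2023) Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Lockwood, J. R. and McCaffrey, D. F. (2016) Matching and weighting with functions of error-prone covariates for causal inference. *J. Am. Statist. Ass.*, **111**, 1831–1839.

McFadden, D. (1989) A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, **57**, 995–1026.

Preprint (2026) Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659.

Robins, J. M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, **16**, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994) Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Ass.*, **89**, 846–866.

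Tang, W., Wang, H., Zhou, X., Jiang, B. and Kong, L. (2025) Conformal inference for missing data under multiple robust learning. arXiv:2510.18149.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Vovk, V., Takemura, A. and Shafer, G. (2005) Defensive forecasting. In *Proc. 10th Int. Wrkshp Artificial Intelligence and Statistics*, pp. 365–372.

Wang, Y. and Shah, R. D. (2024) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.*, **52**, 1978–2003.

Wen, X. and Yan, Y. (2024) Covariate balancing with measurement error. arXiv:2406.09163.
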